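\documentclass[aps,prb,onecolumn,amssymb,amsmath]{revtex4-2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal F}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Up}{\Pi_\uparrow}
\newcommand{\Dn}{\Pi_\downarrow}

\begin{document}

\title{Dissipative spectral form factor for the quadratic crossover Sachdev-Ye-Kitaev model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the many-body dissipative spectral form factor (DSFF) of the crossover Sachdev-Ye-Kitaev model of $N$ Majorana fermions with quadratic Gaussian couplings, for every value of the Hermiticity parameter $\tau\in[0,1]$. The DSFF and all its integer moments are given by exact determinants, which extend the scaling relation of the elliptic Ginibre ensemble to a many-body spectrum. For each fixed moment we prove a single large-$N$ formula, uniform in $\tau$ and in the complex time $T$ once the rescaled time exceeds one. For fixed $\tau<1$ and $N^{1/5}\ll|T|\ll N^{1/2}$ the ramp is exponential with rate $\sqrt{(1-\tau^2)N/2}$, against a rate of order $\ln N$ in the Hermitian model. For the $p$th moment this rate is multiplied by the sum of the positive zeros of the Hermite polynomial $\mathrm{He}_{2p}$. The plateau is then reached at $|T|\asymp\sqrt{N\ln N}$, with a double-exponential profile. We also obtain the crossover functions that connect this behavior to the Hermitian one when $1-\tau$ is of order $1/N$.
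\end{abstract}

\maketitle

\textit{Introduction.--}
The dissipative spectral form factor (DSFF) measures long-range correlations of complex spectra~\cite{LPC,GSV}. Sen, Kumar, Sarkar and Kulkarni~\cite{SKSK} computed it for the elliptic Ginibre unitary ensemble (eGinUE). They found a scaling relation: its connected and disconnected parts equal those of the Hermitian spectral form factor (SFF), taken at a rescaled time and multiplied by a Gaussian. Akemann, Byun and Oh~\cite{ABO} have since derived the asymptotics of these expressions across the regimes of non-Hermiticity. Reference~\cite{SKSK} also introduced a crossover Sachdev-Ye-Kitaev (cSYK) model with $q$-body couplings, and showed numerically that at $q=4$ its late-time DSFF follows the eGinUE.

The model at $q=2$ must behave differently. Its form factor is a product over single-particle levels, so it involves their correlations of all orders. In the Hermitian case this produces an exponential ramp, found by Winer, Jian and Swingle~\cite{WJS} from a path integral and by Liao, Vikram and Galitski~\cite{LVG} from a cluster expansion. Legramandi and Talwar~\cite{LT} studied the corresponding moments. Flynn, Vidmar and Ikeda~\cite{FVI} solved the analogous problem exactly for levels drawn from the circular unitary ensemble. The free energy of non-Hermitian quadratic SYK models was studied in Ref.~\cite{GJRV}, but we know of no calculation of their DSFF.

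In this work we ask what breaking Hermiticity does to the exponential ramp, and whether the scaling relation survives in the many-body spectrum. The relation survives exactly, but its Gaussian now acts on each single-particle factor separately. This raises the growth rate of the ramp from order $\ln N$ to order $\sqrt N$. We prove one asymptotic formula that covers both regimes, the crossover between them, and every fixed integer moment. All proofs are in the Supplemental Material.

\textit{Quadratic crossover SYK model.--}
Let $N=2n$ and $\{\chi_j,\chi_k\}=2\delta_{jk}$. The Hamiltonian is
\begin{equation}\label{H}
\mathbf H=i\sum_{j<k}(J_{jk}+iM_{jk})\chi_j\chi_k ,
\end{equation}
where the $J_{jk}$ and $M_{jk}$ are independent centered real Gaussians with variances $(1+\tau)/N$ and $(1-\tau)/N$, and $0\le\tau\le1$. This is the model of Ref.~\cite{SKSK} at $q=2$, multiplied by $i$ so that it is Hermitian at $\tau=1$. If $\pm iz_1,\dots,\pm iz_n$ are the eigenvalues of the antisymmetric matrix $J+iM$, the $2^n$ eigenvalues of $\mathbf H$ are $E=\pm z_1\pm\dots\pm z_n$.

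For complex time $T=|T|e^{i\varphi}$ put $Z(T)=\sum_Ee^{i\Re(\bar TE)}$. For integers $p\ge1$ define
\begin{equation}\label{Fp}
\cF_p(T)=\Big\langle\big(2^{-n}|Z(T)|^2\big)^p\Big\rangle
=\Big\langle\prod_{j=1}^n(1+\cos\theta_j)^p\Big\rangle,
\qquad\theta_j=2\Re(\bar Tz_j).
\end{equation}
The DSFF is $\cF=\cF_1$, normalized to a plateau of height one. As in Ref.~\cite{SKSK}, let $\eta=\frac12[(1+\tau)^2\cos^2\varphi+(1-\tau)^2\sin^2\varphi]^{1/2}$. We use a rescaled time $\nu$, the same time $u$ in single-particle Heisenberg units, and a damping factor $\rho$:
\begin{equation}
\nu=4\sqrt2\,\eta|T|,\qquad u=\frac{\nu}{4N},\qquad\rho=e^{-(1-\tau^2)|T|^2/N}.
\end{equation}

\textit{Calculations and results.--}
Let $\psi_j$ be the orthonormal Hermite functions. For an even $2\pi$-periodic function $A$, set
\begin{equation}\label{Delta}
\Delta_\nu[A]=\det\Big[\int_{\mathbb R}\psi_{2j}(x)\,A\Big(\frac{\nu x}{\sqrt{2N}}\Big)\,\psi_{2k}(x)\,dx\Big]_{j,k=0}^{n-1}.
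\end{equation}

\textbf{Theorem 1.} \emph{For all $n$, $p$, $\tau$ and $T$,}
\begin{equation}\label{exact}
\cF_p(T)=\Delta_\nu[A_{p,\rho}],\qquad
A_{p,\rho}(\theta)=2^{-p}\sum_{k=-p}^{p}\binom{2p}{p+k}\rho^{k^2}e^{ik\theta}.
\end{equation}
\emph{In particular $\cF=\Delta_\nu[1+\rho\cos]$. The DSFF of either fermion-parity sector, normalized by $2^{n-1}$, is $\frac12\big(\Delta_\nu[1+\rho\cos]+\Delta_\nu[1-\rho\cos]\big)$.}

This is the many-body scaling relation. To pass from the Hermitian model to any $\tau$, one replaces the time by $\eta|T|$ and damps the $k$th harmonic of each factor in Eq.~\eqref{Fp} by $\rho^{k^2}$. A Hermitian determinant of this type, for complex fermions, appears in Ref.~\cite{LVG}.

The large-$N$ analysis of Eq.~\eqref{Delta} is the main task. The symbol oscillates about $\nu$ times across the spectrum, and at $\rho=1$ it vanishes in every period. Fisher-Hartwig results with a fixed number of zeros~\cite{Kra} therefore do not apply.

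Let $f_k$ be the Fourier coefficients of $\ln A$. Let $D_m$ be the $m\times m$ Toeplitz determinant with symbol $A$, with $D_0=1$, and put
\begin{equation}
w_m=\ln\frac{D_m^2}{D_{m-1}D_{m+1}}\ge0 .
\end{equation}
Define $R(v)=\frac2\pi\big(\arccos v-v\sqrt{1-v^2}\big)$ for $0\le v\le1$, and $R(v)=0$ for $v>1$. This is the large-dimension connected SFF of the Gaussian unitary ensemble (GUE), in Heisenberg units. Below, $J_1$ is the Bessel function.

\textbf{Theorem 2.} \emph{For each $p$ there are constants $C_p$ and $N_p$ with the following property. If $N\ge N_p$, $\nu\ge1$, and $A\not\equiv0$ is an even nonnegative trigonometric polynomial of degree at most $p$, then}
\begin{equation}\label{main}
\ln\Delta_\nu[A]=n\ln D_1+2n\sum_{k\ge1}f_k\,\frac{2J_1(k\nu)}{k\nu}-n\sum_{m\ge1}w_m\,R(mu)+\mathcal E,
\qquad|\mathcal E|\le C_p\sqrt\nu\,\ln^3N .
\end{equation}

The polynomial $A_{p,\rho}$ is nonnegative, since it is a Gaussian average of translates of $(1+\cos\theta)^p$. Hence Theorem~2 gives $\ln\cF_p$ uniformly in $\tau$, $\varphi$ and $\nu\ge1$. For the DSFF itself, write $\rho=1/\cosh\beta$ with $\beta\ge0$. Then
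\begin{equation}\label{DSFF}
\ln\cF=2n\sum_{k\ge1}\frac{(-1)^{k+1}e^{-k\beta}}{k}\,\frac{2J_1(k\nu)}{k\nu}
+n\sum_{m\ge1}\ln\Big[1-\frac{\sinh^2\beta}{\sinh^2((m+1)\beta)}\Big]R(mu)+\mathcal E ,
\end{equation}
where the ratio means $(m+1)^{-2}$ at $\beta=0$. Thus it is the \emph{logarithm} of the many-body DSFF that splits into a disconnected and a connected part. Each part is a superposition of single-particle GUE terms at integer multiples of the time. The first sum produces the oscillating dip, with envelope at most of order $N\nu^{-3/2}$. The second produces the ramp.

\textit{Strong non-Hermiticity.--}
Let $c_p$ be the sum of the positive zeros of the probabilists' Hermite polynomial $\mathrm{He}_{2p}$. For example, $c_1=1$ and $c_2=(6+2\sqrt3)^{1/2}\approx3.08$.

\textbf{Corollary 1.} \emph{Fix $\tau<1$ and $p$. The following hold as $N\to\infty$, for every direction $\varphi$.}

(a) \emph{If $N^{1/5}\ll|T|\ll N^{1/2}$, then}
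\begin{equation}\label{ramp}
\ln\big(2^{np}\cF_p\big)=(1+o(1))\;c_p\,|T|\sqrt{(1-\tau^2)N/2}.
\end{equation}

(b) \emph{If $|T|=y\sqrt N$ with $y>0$ fixed, then}
\begin{equation}
\frac1n\ln\cF\to\ln\frac{1+\sqrt{1-e^{-2(1-\tau^2)y^2}}}{2}.
\end{equation}

(c) \emph{If $2(1-\tau^2)|T|^2=N[\ln(N/8)+x]$ with $x\in\mathbb R$ fixed, then $\cF\to\exp(-e^{-x})$.}

The mechanism behind Eq.~\eqref{ramp} is the following. The damping is quadratic in $|T|$, but it moves the double zeros of $1+\cos\theta$ off the real axis by an amount linear in $|T|$. Each of the $n$ levels then gains a factor $e^{\beta}$ to leading order, with $\beta\approx|T|\sqrt{2(1-\tau^2)/N}$. For the $p$th moment a zero of order $2p$ splits into the pattern of the zeros of $\mathrm{He}_{2p}$. Since $c_2>2c_1$, the relative variance $\cF_2/\cF^2-1$ grows exponentially along the ramp.

\textit{Weak non-Hermiticity.--}
The crossover is governed by the single parameter
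\begin{equation}
\kappa=\frac{\sqrt{N(1-\tau^2)}}{\eta},\qquad\text{in terms of which}\quad\rho=e^{-\kappa^2u^2/2}.
\end{equation}
For fixed $\varphi$ with $\cos\varphi\neq0$, a finite $\kappa$ means $1-\tau=O(1/N)$. The window is thus set by the number of fermions. For $q=4$, Ref.~\cite{SKSK} sets it by the Hilbert-space dimension.

\textbf{Corollary 2.} \emph{Fix $\kappa\ge0$ and let $N\to\infty$.}

(a) \emph{If $N^{2/5}\ll\nu\ll N$, then}
\begin{equation}\label{weak}
\ln(2^n\cF)=\frac{\nu}{2\pi}\Big[\ln\frac{4N}{\nu}+\int_0^1\ln\frac{\sinh\big(\kappa\sqrt{1-\xi^2}\big)}{\kappa}\,d\xi+o(1)\Big].
\end{equation}

(b) \emph{For fixed $u>0$,}
\begin{equation}\label{heis}
\frac1n\ln\cF\to\sum_{1\le m<1/u}\ln\Big[1-\frac{\sinh^2\beta}{\sinh^2((m+1)\beta)}\Big]R(mu),\qquad\cosh\beta=e^{\kappa^2u^2/2}.
\end{equation}
\emph{The limit is real analytic except at $u=1,\frac12,\frac13,\dots$, where it has singularities of type $(1/m-u)_+^{3/2}$.}

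As $\kappa\to\infty$ the integral in Eq.~\eqref{weak} behaves as $\pi\kappa/4$, which matches the rate in Eq.~\eqref{ramp}. At $\kappa=0$ the right side reduces to $\frac{\nu}{2\pi}\ln\frac{8N}{e\nu}$, the Hermitian exponential ramp. With $\nu=2JT$ in the notation of Ref.~\cite{WJS}, this agrees with their Eq.~(33), except that their argument of the logarithm is larger by a factor of two. Table~\ref{tab} collects the time scales.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|}
\hline
Regime & Ramp overtakes dip envelope & Growth rate of $\ln\cF$ in $|T|$ & Plateau time\\
\hline
fixed $\tau<1$ & $|T|\asymp N^{1/5}$ & $\sqrt{(1-\tau^2)N/2}$ & $\sqrt{N\ln N/[2(1-\tau^2)]}$\\
\hline
fixed $\kappa$ & $\eta|T|\asymp(N/\ln N)^{2/5}$ & $(2\sqrt2\,\eta/\pi)\ln(N/\nu)$ & $N/(\sqrt2\,\eta)$\\
\hline
\end{tabular}
\caption{Leading-order scales of the DSFF of the quadratic cSYK model.}
\label{tab}
\end{table}

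\textit{Discussion.--}
For circular ensembles, the form factor factorizes exactly into small determinants~\cite{FVI}. The proof of Theorem~2 shows that such a factorization holds locally in energy for the Hermite kernel, up to operators of small rank. A rank estimate costs only a logarithm when the symbol approaches zero. This is why one error bound covers all $\tau$.

Our results concern Gaussian couplings, $q=2$ and integer moments. The error in Eq.~\eqref{main} is additive in $\ln\cF_p$, so it does not determine multiplicative constants in $\cF_p$. It would be interesting to know how strong a quartic coupling must be to turn the ramp~\eqref{ramp} into the eGinUE ramp seen in Ref.~\cite{SKSK}.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\underline{Supplemental Material}}\end{center}

Section~\ref{S1} proves Theorem~1, Sec.~\ref{S2} proves Theorem~2, and Sec.~\ref{S3} deduces the corollaries. Throughout,
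\[
a=\sqrt{2N},\qquad\omega=\nu/a,\qquad\Lambda=\ln N,\qquad\text{so that}\quad u=\omega/(2a).
\]

\section{Exact expression of the DSFF and its moments}\label{S1}

Both sides of Eq.~\eqref{exact} are continuous in $\tau$, so assume $\tau<1$. The matrix $W=J+iM\in\mathfrak g=\mathfrak{so}(N,\mathbb C)$ has density proportional to
\[
\exp\Big[-\frac{N}{2(1-\tau^2)}\sum_{j<k}\big(|W_{jk}|^2-\tau\Re W_{jk}^2\big)\Big].
\]
We use the Schur decomposition of $\mathfrak g$. Let $\mathfrak h$ be the Cartan subalgebra with coordinates $z_j=W_{2j-1,2j}$, and let $\mathfrak b=\mathfrak h\oplus\mathfrak n$ be a Borel subalgebra. Every $W$ is conjugate under $SO(N)$ to an element $z+Y$ of $\mathfrak b$, and generic $W$ lie in the same finite number of Borel subalgebras. The Jacobian is the real determinant of $\operatorname{ad}(z+Y)$ on $\mathfrak g/\mathfrak b$. This map is triangular, so the Jacobian is proportional to $\prod_{j<k}|z_j^2-z_k^2|^2$.

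Moreover, $\sum|W_{jk}|^2=\sum|z_j|^2+\|Y\|^2$ and $\sum W_{jk}^2=\sum z_j^2$. Integrating out $Y$ gives the joint law
\begin{equation}\label{jpdf}
\mathrm{const}\cdot\prod_{j<k}|z_j^2-z_k^2|^2\prod_j\mu(dz_j),
\end{equation}
where $\mu$ is the law of a single entry $W_{12}$. The spin representation is triangular on $\mathfrak b$. Hence $\mathbf H$ has the eigenvalues of $\sum_jz_j\,i\chi_{2j-1}\chi_{2j}$, namely $\sum_j\pm z_j$. This gives Eq.~\eqref{Fp}.

Under $\mu$, the variable $\zeta=z\sqrt{N/2}$ satisfies $\langle e^{x\zeta+y\bar\zeta}\rangle=e^{\tau(x^2+y^2)/2+xy}$. Define polynomials $\pi_j$ by
\[
G_\xi=e^{\xi\zeta-\tau\xi^2/2}=\sum_j\pi_j(\zeta)\,\xi^j/\sqrt{j!}.
\]
Put $\lambda=T\sqrt{2/N}$ and $\lambda'=\lambda+\tau\bar\lambda$. Then $\theta=2\Re(\bar Tz)=\bar\lambda\zeta+\lambda\bar\zeta$, and for every integer $k$,
\begin{equation}
\big\langle\overline{G_\xi}\,e^{ik\theta}G_{\xi'}\big\rangle
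=\rho^{k^2}\exp\big(\bar\xi\xi'+ik\lambda'\xi'+ik\overline{\lambda'}\bar\xi-k^2|\lambda'|^2/2\big).
\end{equation}
The case $k=0$ shows that the $\pi_j$ are orthonormal.

In general, the exponential generates the matrix elements of $e^{ik(\lambda'c+\overline{\lambda'}c^\dagger)}$, where $c$ is the oscillator annihilation operator. This is the familiar projection of a plane wave to the lowest Landau level~\cite{GMP}. Conjugation by a diagonal unitary, independent of $k$, turns this operator into $e^{ik\omega x}$, because $\sqrt2|\lambda'|=\omega$.

The polynomial $\pi_{2j}$ has degree $j$ in $z^2$. Andr\'eief's identity applied to Eq.~\eqref{jpdf} therefore gives, for every even trigonometric polynomial $g=\sum g_ke^{ik\theta}$,
\[
\Big\langle\prod_jg(\theta_j)\Big\rangle=\Delta_\nu\Big[\sum_kg_k\,\rho^{k^2}e^{ik\theta}\Big].
\]
Taking $g=(1+\cos\theta)^p$ proves Eq.~\eqref{exact}.

In a parity sector, $Z$ is replaced by $\frac12[\prod_j2\cos(\theta_j/2)\pm\prod_j2i\sin(\theta_j/2)]$. The cross term in its squared modulus is odd in $z_1$ and averages to zero. The other two terms give the stated formula. \hfill$\square$

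\section{Derivation of the large-$N$ results}\label{S2}

Constants may depend on $p$. A quantity is called \emph{tame} if it is bounded by a fixed power of $N$.

Let $K$ be the projection onto $\psi_0,\dots,\psi_{N-1}$ in $L^2(\mathbb R)$. The Christoffel-Darboux formula can be written in two ways:
\begin{equation}\label{CD}
K(x,y)=\frac a2\,\frac{\psi_N(x)\psi_{N-1}(y)-\psi_{N-1}(x)\psi_N(y)}{x-y}
=\frac{\psi_N(x)\psi_N'(y)-\psi_N'(x)\psi_N(y)}{2(x-y)}-\frac{\psi_N(x)\psi_N(y)}2 .
\end{equation}
On $L^2(\mathbb R_+)$, let $P$ be the rank-$n$ projection with kernel $K(x,y)+K(x,-y)$, and let $P^\perp=1-P$. Then $\Delta_\nu[A]$ is the determinant of $PA(\omega x)P$ on the range of $P$.

\subsection{Bounds on Hermite functions}

Put $S(z)=\int_0^z\sqrt{a^2-y^2}\,dy$.

\textbf{Lemma 1.} (i) \emph{For $j\le N$ and real $x$, $|\psi_j(x)|\le e^{-(|x|-a)_+^2/2}$.}

(ii) \emph{There is an entire function $\Phi$ such that $\Re\Phi=\psi_N$ and $\Im(\bar\Phi\Phi')=2/\pi$ on $\mathbb R$, and $|\Phi(z)|\le CN^{1/4}|e^{iS(z)}|$ for $|\Re z|\le a-1$.}

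\emph{Proof.} For $\Im z\ge0$ write $z=a\sin\theta$ with $\Im\theta\ge0$ and $\alpha=\Re\theta\in[-\pi/2,\pi/2]$. Put $\zeta_0=e^{i\theta}$. Then $S=N(\theta+\frac12\sin2\theta)$ and
\[
e^{iS(z)-z^2/2}=\zeta_0^Ne^{N(\zeta_0^2-1)/2}.
\]
Hence $\psi_je^{iS}$ is an entire function of $\zeta_0$ for $j\le N$. On $|\zeta_0|=1$ its modulus is $|\psi_j(z)|$ with $z$ real, which is at most $1$~\cite{Ind}. The maximum principle gives
\begin{equation}\label{BW}
|\psi_j(z)e^{iS(z)}|\le1\qquad(\Im z\ge0).
\end{equation}
For $x>a$ this reads $|\psi_j(x)|\le\exp(-\int_a^x\sqrt{y^2-a^2}\,dy)$, which proves (i).

For (ii), take
\[
\Phi(z)=C_Ne^{z^2/2}\int_0^\infty y^Ne^{-y^2/4+iyz}\,dy,\qquad C_N=(-1)^n\pi^{-1/2}(2^NN!\sqrt\pi)^{-1/2}.
\]
Rodrigues' formula gives $\Re\Phi=\psi_N$. Integration by parts gives $\Phi''=(z^2-2N-1)\Phi$, so $\Im(\bar\Phi\Phi')$ is constant on $\mathbb R$. Its value at $0$ is $C_N^22^{2N+1}\Gamma(\frac{N+1}2)\Gamma(\frac N2+1)=2/\pi$.

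Let $\Im z\ge0$ and substitute $y=a\zeta_0(1+w)$. By Stirling's formula,
\[
|\Phi(z)|\le CN^{1/4}|e^{iS(z)}|\int e^{N\Re h(w)}\,|\zeta_0\,dw|,\qquad h(w)=\ln(1+w)-w-\tfrac12\zeta_0^2w^2 .
\]
We integrate first over $-1\le w\le0$. There $\ln(1+w)-w\le-w^2/2$ and $|\zeta_0|\le1$, so $\Re h\le0$.

We continue along $\zeta_0w=ve^{i\alpha/2}$, $v\ge0$. This direction is allowed because $|\alpha|/2<\pi/4$. Here
\[
\ln(1+w)-w=-\int_0^1\frac{w^2\,t\,dt}{1+tw},
\]
and the argument of $w^2/(1+tw)$ lies between $-\alpha$ and $-\alpha/2$. Thus $\Re h\le-\frac12v^2\cos\alpha$. Since $|\Re z|\le a-1$ implies $\cos^2\alpha\ge1/a$, the integral is bounded.

For $\Im z<0$ use $\Phi(z)=2\psi_N(z)-\overline{\Phi(\bar z)}$, Eq.~\eqref{BW}, and $|e^{iS(z)}|=|e^{iS(\bar z)}|^{-1}\ge1$. \hfill$\square$

\subsection{Reductions}

By the Fej\'er-Riesz theorem,
\[
A(\theta)=e^{f_0}|b(e^{i\theta})|^2,\qquad b(z)=\prod_{i=1}^p(1-r_iz),\qquad|r_i|\le1 .
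\]
Thus $f_k=-\sum_ir_i^k/k$ for $k\ge1$, and $|f_k|\le p/k$. The ratios $D_{m+1}/D_m$ decrease to $e^{f_0}$ (Szeg\H{o}'s theorem~\cite{GS}).

Let $\gamma$ be the piecewise linear function with $\gamma(m)=\ln D_m-mf_0$ at the integers $m\ge0$. It is nondecreasing and concave, with $\gamma(0)=0$ and $\gamma(1)\le p\ln4$. Also
\[
\gamma(y)=\sum_{m\ge1}w_m\min(y,m),\qquad\sum_{m\ge1}w_m=\ln D_1-f_0 .
\]
Let $\sigma$ be the semicircle law on $[-1,1]$. We have $\int\cos(y\xi)\,\sigma(d\xi)=2J_1(y)/y$ and $\frac4\pi\int_0^1\min(\sqrt{1-\xi^2},v)\,d\xi=1-R(v)$. Therefore Eq.~\eqref{main} is equivalent to
\begin{equation}\label{goal}
\ln\Delta_\nu[A]=n\int\ln A(\nu\xi)\,\sigma(d\xi)+\frac{\nu}{2\pi}\int_0^1\gamma\Big(\frac{\sqrt{1-\xi^2}}{u}\Big)d\xi+O(\sqrt\nu\,\Lambda^3).
\end{equation}
This statement is invariant under multiplying $A$ by a constant. For now let $A$ have mean one, so that $4^{-p}\le e^{f_0}\le1$.

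\emph{Late times.} Suppose $\nu>8N$, so that $\omega>4a$. Hermite functions are eigenfunctions of the Fourier transform. By Lemma~1(i), the matrix elements of $e^{ik\omega x}$, $k\ne0$, between $\psi_0,\dots,\psi_{N-1}$ are then $O(e^{-N})$. Hence $\ln\Delta_\nu[A]=o(1)$. The right side of Eq.~\eqref{main}, without $\mathcal E$, is $O(N\nu^{-3/2})$. So we may assume $1\le\nu\le8N$.

\emph{Removing the zeros.} Let $\epsilon=N^{-6p}$ and $\phi(y)=\ln(1+\epsilon/y)$. Each factor $|1-r_ie^{i\theta}|$ is at least a constant times the distance from $\theta$ to a point of the circle. Hence the mean of $\phi(A)$ over a period is $O(\epsilon^{1/2p})=O(N^{-3})$.

Since $\phi$ is convex, Jensen's inequality in an eigenbasis of $PA(\omega x)P$ gives
\[
0\le\ln\Delta_\nu[A+\epsilon]-\ln\Delta_\nu[A]\le\int_0^\infty P(x,x)\,\phi(A(\omega x))\,dx=O(Na\cdot N^{-3}).
\]
The last step uses $P(x,x)\le2Ne^{-(x-a)_+^2}$ and the bound $2\pi a$ on the period.

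In the same way, $\ln D_m$ changes by $O(mN^{-3})$. Thus both main terms of Eq.~\eqref{goal} change by $o(1)$, and we may replace $A$ by $A+\epsilon$. Evaluating $A+\epsilon$ at $\theta=-\arg r_i$ shows that its roots satisfy $1-|r_i|\ge c\sqrt\epsilon$.

From now on, therefore,
\begin{equation}\label{reg}
A=|b|^2,\qquad f_0=0,\qquad(1-|r_i|)^{-1}\ \text{is tame}.
\end{equation}

\subsection{Operators of small rank}

Put $d=\sqrt\nu\,\Lambda^2$. Call an operator \emph{$k$-negligible} if, for every fixed $M$ and all large $N$, it is the sum of an operator of rank at most $C_Mk$ and one of norm at most $N^{-M}$. Write $X\approx Y$ if $X-Y$ is $d$-negligible. This relation survives a bounded number of additions and of multiplications by operators of tame norm.

Weyl's inequalities give the following facts, for operators of tame rank and norm.

(R1) If $X$ is $k$-negligible, then $|\tr X|\le Ck\|X\|+1$.

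(R2) If $X,Y\ge0$ and $Y-X\approx Z$ for some $Z\ge0$, then $\ln\det(1+X)\le\ln\det(1+Y)+O(d\Lambda)$.

(R3) If $X\approx Y$ are positive operators on the range of $P$ with tame inverses, then $\ln\det X=\ln\det Y+O(d\Lambda)$.

The next lemma is a form of the well-known low numerical rank of Cauchy and Hankel matrices; see Ref.~\cite{BT}.

\textbf{Lemma 2.} \emph{Let $\mathcal J$ be an interval of tame length, and let $\delta(x)$ be the distance from $x\in\mathcal J$ to its endpoints. Let $F$ take values in a Hilbert space. Suppose that $F$ is analytic in each disc $|z-x|\le\delta(x)/2$, with $\|F\|\le N^C(1+1/\delta(x))$ there. Then, for each $M$, some subspace of dimension $O(\Lambda^2)$ is within distance $N^{-M}$ of every $F(x)$ with $\delta(x)\ge N^{-M}$.}

\emph{Proof.} Cover these points by $O(\Lambda)$ intervals $|x'-x|\le\delta(x)/4$. On each one, truncate the Taylor series after $O(\Lambda)$ terms. Take the span of all the coefficients. \hfill$\square$

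Consider a kernel with $x\in\mathcal J$ whose rows have tame $L^2$ norm. Suppose it is a sum of boundedly many terms $g(x)F(x)(y)$, with $g$ tame and $F$ as in Lemma~2. Then it is $\Lambda^2$-negligible, because the rows with $\delta(x)<N^{-M}$ have small Hilbert-Schmidt norm.

We apply this to the first form of Eq.~\eqref{CD}, with $\mathcal J=(-a-\Lambda,x_0)$ and $y>x_0$. The rows with $x<-a-\Lambda$ are controlled by Lemma~1(i). We obtain
\begin{equation}\label{cut}
1_{(-\infty,x_0)}\,K\,1_{(x_0,\infty)}\ \text{ is $\Lambda^2$-negligible for }0\le x_0\le a .
\end{equation}

\subsection{Local form of the projection}

Let $U=e^{i\omega x}$, $L=\lceil\sqrt\nu\rceil$ and $\ell=2\pi L/\omega$. Note that $\ell\ge\pi$. Put $Q=\max(0,\lfloor a/\ell\rfloor-10)$, so that $Q\le\sqrt\nu$. Divide $\mathbb R_+$ into the \emph{blocks} $I=(j\ell,(j+1)\ell)$, $0\le j<Q$, and the \emph{edge} $I_\infty=(Q\ell,\infty)$. By Eq.~\eqref{cut} at $x_0=0,\ell,\dots,Q\ell$,
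\[
P\approx\bigoplus_IK_I\oplus K_\infty,\qquad K_I=1_IK1_I,\qquad K_\infty=1_{I_\infty}K1_{I_\infty}.
\]

On a block we use the Fourier basis $e_j=\ell^{-1/2}e^{2\pi ijx/\ell}$, in which $Ue_j=e_{j+L}$. Write $\Pi_{\ge k}$, $\Pi_{<k}$ and $\Pi_{[k,k')}$ for the projections onto the indicated ranges of $j$. Let $S_I$ be $S$ plus a real linear function of slope at most $\pi/\ell$ in absolute value, chosen so that the increment of $S_I$ across $I$ lies in $\pi\mathbb Z$. Define
\begin{equation}
\Up=\bigoplus_Ie^{iS_I}\Pi_{\ge0}e^{-iS_I},\qquad
\Dn=\bigoplus_Ie^{-iS_I}\Pi_{<0}e^{iS_I},\qquad
\Pi_\infty=1_{I_\infty}-K_\infty .
\end{equation}
The first two operators are projections. They describe the states above and below the Fermi sea.

\textbf{Lemma 3.} \emph{We have $P^\perp\approx\Up+\Dn+\Pi_\infty$ and $[\Pi_\infty,U]\approx0$. Moreover, each of $\Up\Dn$, $P\Up$, $P\Dn$ and $P\Pi_\infty$ is $\approx0$.}

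\emph{Proof.} On $I$, the operator $1-\Up-\Dn$ has kernel
\begin{equation}\label{model}
\frac1\ell\,\sin\big(S_I(x)-S_I(y)\big)\Big[\cot\frac{\pi(x-y)}\ell-i\Big].
\end{equation}
This kernel is tame by the choice of $S_I$.

Write $\Phi=g_+e^{iS_I}$ and $\Phi'=h_+e^{iS_I}$. Put $g_-(z)=\overline{g_+(\bar z)}$ and $h_-(z)=\overline{h_+(\bar z)}$. By Lemma~1(ii) and Cauchy's estimate, these four functions are analytic and tame within distance $2\ell$ of $I$. By Eq.~\eqref{CD}, up to a term of rank one,
\[
K(x,y)=\sum_{\varsigma,\varsigma'=\pm}e^{i\varsigma S_I(x)+i\varsigma'S_I(y)}\;
\frac{g_\varsigma(x)h_{\varsigma'}(y)-h_\varsigma(x)g_{\varsigma'}(y)}{8(x-y)} .
\]
For $\varsigma=\varsigma'$ the fraction has no pole at $x=y$. For $\varsigma=-\varsigma'$ its residue is $\varsigma/(2\pi i)$, because $\Im(\bar\Phi\Phi')=2/\pi$. The kernel~\eqref{model} has the same residues.

In the difference of the two kernels, the coefficient of each exponential is therefore analytic in $x$ near $I$, apart from poles at $x=y\pm\ell$. These poles lie outside $I$, so Lemma~2 applies and the difference is $\Lambda^2$-negligible. Summing over the $Q$ blocks proves the first claim.

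For the second claim, Lemma~1(i) lets us restrict $K_\infty$ to $(Q\ell,a+\Lambda)$. The length of this interval times $\omega$ is at most $22\pi L+\omega\Lambda=O(\sqrt\nu\,\Lambda)$. On it, $U$ is within $N^{-M}$ of a polynomial of degree $O(\sqrt\nu\,\Lambda)$. By Eq.~\eqref{CD}, the commutator of $K$ with a polynomial has rank at most twice the degree.

Finally, $(P^\perp)^2=P^\perp$ gives $\Pi_\infty^2\approx\Pi_\infty$ and $\Up\Dn+\Dn\Up\approx0$. Multiplying the last relation by $\Up$ on both sides gives $\Up\Dn\Up\approx0$. Multiplying it on the left only then gives $\Up\Dn\approx0$. Hence $P^\perp\Pi\approx\Pi$ for $\Pi=\Up,\Dn,\Pi_\infty$, which proves the remaining claims. \hfill$\square$

\subsection{Factorization of the determinant}

This step is an approximate version of Sarason's calculus for semi-invariant subspaces~\cite{Sar}. Let $V=PUP$, acting on the range of $P$. Let $g$ and $h$ be products of boundedly many factors $z$ and $(1-rz)^{\pm1}$, with $|r|<1$ and $(1-|r|)^{-1}$ tame. Since $U$ raises Fourier indices,
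\[
g(U)\Up=\Up g(U)\Up,\qquad\Dn g(U)=\Dn g(U)\Dn .
\]
Lemma~3 also gives $[\Pi_\infty,g(U)]\approx0$. It follows that
\begin{equation}\label{semi}
P^\perp g(U)P\approx\Up g(U)P,\qquad Pg(U)\Up\approx0,\qquad Pg(U)Ph(U)P\approx Pg(U)h(U)P .
\end{equation}
The last relation gives $(1-rV)P(1-rU)^{-1}P\approx P$. Since $\|V\|\le1$, we may multiply by $(1-rV)^{-1}$. We conclude that $g(V)\approx Pg(U)P$, uniformly in the parameters $r$.

Put $X=P^\perp b(U)P\,b(V)^{-1}$. Then
\[
PA(\omega x)P=(Pb(U)P)^*(Pb(U)P)+(P^\perp b(U)P)^*(P^\perp b(U)P)\approx b(V)^*(1+X^*X)\,b(V).
\]
By (R3),
\begin{equation}\label{fact}
\ln\Delta_\nu[A]=2\ln|\det b(V)|+\ln\det(1+XX^*)+O(d\Lambda).
\end{equation}

For the first term, write $\ln\det(1-r_iV)=-\int_0^1\tr\big[r_iV(1-tr_iV)^{-1}\big]dt$. By (R1), replacing the operator in brackets by $Pr_iU(1-tr_iU)^{-1}P$ changes the trace by $O(d/(1-t|r_i|))$. Integrating and using Eq.~\eqref{reg},
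\begin{equation}\label{first}
2\ln|\det b(V)|=\tr\big[P\ln A(\omega x)\big]+O(d\Lambda).
\end{equation}

For the second term, Eq.~\eqref{semi} gives
\begin{equation}\label{Y}
X\approx YP,\qquad Y=\Up\,b(U)\,(1-\Up)\,b(U)^{-1}.
\end{equation}
The operator $Y$ is block diagonal and vanishes on the edge. Its norm is tame, and its rank is at most $pL$ on each block. Hence $XX^*\approx YP_0Y^*$, where $P_0=1_{(0,Q\ell)}-\Up-\Dn$. Note that $P_0^2\approx P_0$.

\subsection{The connected part}

We squeeze $P_0$ between two projections for which the determinant is explicit. Let $k_I^{\min}$ and $k_I^{\max}$ be the extreme values of $\frac\ell\pi\Re S_I'$ on the rectangle $I-i[0,\ell]$. Put
\[
k_I^-=\max\big(0,\lfloor k_I^{\min}-\Lambda^2\rfloor\big),\qquad
k_I^+=\lceil k_I^{\max}+\Lambda^2\rceil,\qquad
P_\pm=\bigoplus_Ie^{iS_I}\Pi_{[-k_I^\pm,0)}e^{-iS_I}.
\]

\textbf{Lemma 4.} \emph{$P_-P_0\approx P_-$ and $P_0P_+\approx P_0$.}

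\emph{Proof.} Conjugate each block by $e^{-iS_I}$. Then $\Up$ becomes $\Pi_{\ge0}$, $\Dn$ becomes $e^{-2iS_I}\Pi_{<0}e^{2iS_I}$, and $P_0$ becomes $\Pi_{<0}-\Dn$. We already know that $\Dn\Up\approx0$. It therefore suffices to show that
\[
\Pi_{\ge-k_I^-}\,e^{-2iS_I}\,\Pi_{<0}\qquad\text{and}\qquad\Pi_{\ge0}\,e^{2iS_I}\,\Pi_{<-k_I^+}
\]
are $\Lambda^2$-negligible. The first is needed only when $k_I^->0$.

Up to shifts of the index, these are Hankel operators $\Pi_{\ge0}g\Pi_{<0}$, with
\[
g=e^{-2iS_I+2\pi ik_I^-x/\ell}\qquad\text{and}\qquad g=e^{2iS_I-2\pi ik_I^+x/\ell},
\]
respectively. In both cases $g$ takes equal values at the two ends of $I$. On the rectangle, $g'$ is tame and $|g(x-iy)|\le e^{-2\pi\Lambda^2y/\ell}$.

The matrix entries are $\ell^{-1}\int_Ig(x)e^{-2\pi i(j+j'+1)x/\ell}dx$, with $j,j'\ge0$. Deform the integral to the other three sides of the rectangle. The bottom side contributes an operator of norm $O(e^{-2\pi\Lambda^2})$. The vertical sides together contribute
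\[
\int_0^1\chi(v)\,F(v)F(v)^{\mathsf T}dv,\qquad F(v)=\big(e^{-2\pi(j+1/2)v}\big)_{j\ge0},
\]
with a scalar weight satisfying $|\chi(v)|\le N^Cv$.

The function $F$ is analytic for $\Re v>0$, with $\|F(v)\|^2\le1/\Re v$. Thus the integrand has tame norm, and Lemma~2 on $(0,1)$ completes the proof. \hfill$\square$

By Lemma~4, each of the self-adjoint operators $P_0-P_-$ and $P_+-P_0$ is $\approx$ its own square, which is nonnegative. Hence (R2) gives
\begin{equation}\label{sandwich}
\ln\det(1+YP_-Y^*)-O(d\Lambda)\le\ln\det(1+XX^*)\le\ln\det(1+YP_+Y^*)+O(d\Lambda).
\end{equation}

To evaluate these bounds, consider first the shift $U$ on $\ell^2(\mathbb Z)$, with $P=\Pi_{[-m,0)}$, $\Up=\Pi_{\ge0}$ and $\Dn=\Pi_{<-m}$. In this setting all relations of the previous subsection are equalities, and $V$ is nilpotent. Equations~\eqref{fact} and~\eqref{Y} become
\[
\ln\det(1+YPY^*)=\ln D_m=\gamma(m).
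\]
Here $Y$ has rank at most $p$ and tame norm. So, under Eq.~\eqref{reg},
\begin{equation}\label{gbound}
0\le\gamma\le C\Lambda .
\end{equation}

On a block, the Fourier indices split into $L$ residue classes modulo $L$, and $U$ acts on each class as the shift. The range $[-k,0)$ contains $\lfloor k/L\rfloor$ or $\lceil k/L\rceil$ indices of each class. This is the factorization used for circular ensembles in Ref.~\cite{FVI}. It gives
\begin{equation}\label{chains}
\ln\det(1+YP_\pm Y^*)=\sum_IL\,\gamma(k_I^\pm/L).
\end{equation}

Let $m(x)=\sqrt{1-x^2/a^2}/u=\ell S'(x)/(\pi L)$. For $x\in I$ we have $a-x\ge10\ell$, and hence
\[
\frac{k_I^\pm}L=m(x)\Big[1+O\Big(\frac{\ell}{a-x}\Big)\Big]+O\Big(\frac{\Lambda^2}L\Big).
\]
The function $\gamma$ is concave with $\gamma(0)=0$, has slope at most $p\ln4$, and obeys Eq.~\eqref{gbound}. Therefore
\[
\gamma(k_I^\pm/L)=\gamma(m(x))+O\Big(\frac{\Lambda\ell}{a-x}+\frac{\Lambda^2}L\Big).
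\]
Integrate this against $(L/\ell)\,dx=(\omega/2\pi)\,dx$ over the blocks. The errors add up to $O((L+Q)\Lambda^2)$. Extending the integral from $Q\ell$ to $a$ costs $O(L\Lambda)$. With Eqs.~\eqref{sandwich} and~\eqref{chains},
\begin{equation}\label{second}
\ln\det(1+XX^*)=\frac\nu{2\pi}\int_0^1\gamma\Big(\frac{\sqrt{1-\xi^2}}u\Big)d\xi+O(d\Lambda).
\end{equation}

\subsection{The disconnected part}

\textbf{Lemma 5.} \emph{Uniformly for $y\ge1$, $\tr[P\cos(yx/a)]=2nJ_1(y)/y+O(\Lambda^2)$.}

\emph{Proof.} By Eq.~\eqref{cut} and (R1), the term $K(x,-x)$ contributes $O(\Lambda^2)$. The term $K(x,x)$ contributes $G(y)/2$, where
\[
G(y)=e^{-y^2/8N}L^{(1)}_{N-1}(y^2/4N)
\]
is the Fourier transform of the GUE density~\cite{SKSK}. It suffices to show that $G(y)=2NJ_1(y)/y+O(1)$.

By Laguerre's equation, $v=y^{3/2}G/N$ solves
\[
v''+qv=0,\qquad q=1-\frac3{4y^2}-\frac{y^2}{16N^2}.
\]
Without the last term of $q$, the solution with the same behavior at $0$ is $v_0=2\sqrt y\,J_1(y)$. Variation of constants gives
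\[
v(y)-v_0(y)=\int_0^y\mathcal G(y,t)\,\frac{t^2}{16N^2}\,v(t)\,dt .
\]
The Bessel Green function satisfies $|\mathcal G|\le C(1+t^{-1/2})$, and so does $\partial_y\mathcal G$ for $y\ge1$. For $1\le y\le N^{2/3}$, Gronwall's inequality shows that $v$ and $v'$ are bounded and that $v-v_0=O(y^3/N^2)$. This proves the claim in that range.

For $y\ge N^{2/3}$ the Bessel term is $O(1)$, so we must show $G=O(1)$. Here $q$ decreases, and hence so does $v'^2+qv^2$. Up to the zero $y_*=4N+O(1/N)$ of $q$, we therefore have $|v'|\le C$ and $|v|\le Cq^{-1/2}$. This gives $v=O(1)$ for $y\le2N$. It gives $v=O(\sqrt N)$ on $[2N,y_*]$, where the bound on $v'$ covers the last unit interval. Beyond $y_*$, the function $v^2$ is convex and tends to zero, so it decreases. In each case $G=Ny^{-3/2}v=O(1)$. \hfill$\square$

Under Eq.~\eqref{reg} we have $\sum_k|f_k|=O(\Lambda)$. Applying Lemma~5 with $y=k\nu$ gives
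\[
\tr\big[P\ln A(\omega x)\big]=n\int\ln A(\nu\xi)\,\sigma(d\xi)+O(\Lambda^3).
\]
Together with Eqs.~\eqref{fact}, \eqref{first} and~\eqref{second}, this proves Eq.~\eqref{goal}, and hence Theorem~2. \hfill$\square$

\section{Ramp and plateau in the two regimes}\label{S3}

For $A=1+\rho\cos\theta=|1+e^{-\beta}e^{i\theta}|^2/(1+e^{-2\beta})$, the three-term recurrence for tridiagonal determinants gives
\begin{equation}\label{Dm}
D_m=\frac{\sinh((m+1)\beta)}{(2\cosh\beta)^m\sinh\beta}.
\end{equation}
Also $e^{f_0}=\frac12(1+\sqrt{1-\rho^2})$ and $f_k=(-1)^{k+1}e^{-k\beta}/k$ for $k\ge1$. Inserting these in Eq.~\eqref{main} gives Eq.~\eqref{DSFF}.

\subsection{Strong non-Hermiticity}

Let $A$ be as in Theorem~2. For $1\le\nu\le8N$, Eq.~\eqref{gbound} bounds the second term of Eq.~\eqref{goal} for the regularized symbol, and regularization changes that term by $o(1)$. Hence
\begin{equation}\label{crude}
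\ln\Delta_\nu[A]=nf_0+O\big(N\nu^{-3/2}+\nu\Lambda+\sqrt\nu\,\Lambda^3\big).
\end{equation}
For fixed $\tau<1$ we have $\nu\asymp|T|$ in every direction. Corollary~1(b) follows at once.

For part (a), write $\rho=e^{-\varsigma^2/2}$, where $\varsigma=|T|\sqrt{2(1-\tau^2)/N}\to0$. With $\xi$ a standard normal variable, $A_{p,\rho}(\theta)=\mathbb E\,(1+\cos(\theta+\varsigma\xi))^p$. Locally uniformly in $y\in\mathbb C$,
\[
\varsigma^{-2p}A_{p,\rho}(\pi+\varsigma y)\to2^{-p}\,\mathbb E\,(y+\xi)^{2p}=(-2)^{-p}\,\mathrm{He}_{2p}(iy).
\]
Hurwitz's theorem locates all $2p$ zeros of $A_{p,\rho}$ in a period. It gives $|r_i|=\exp(-\varsigma x_i+o(\varsigma))$, where $x_1,\dots,x_p$ are the positive zeros of $\mathrm{He}_{2p}$.

Comparing the top Fourier coefficients gives $e^{f_0}\prod_i|r_i|=2^{-p}\rho^{p^2}$. Hence
\[
f_0=-p\ln2+c_p\varsigma+o(\varsigma).
\]
Now $n\varsigma=|T|\sqrt{(1-\tau^2)N/2}$. For $|T|\gg N^{1/5}$ this dominates the error in Eq.~\eqref{crude}, which proves part (a).

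In part (c) we have $n\rho^2/4=e^{-x}$ and $\nu\asymp\sqrt{N\ln N}$. Put $B=P\cos(\omega x)P$. Since $\|B\|\le1$,
\[
\ln\cF=\rho\tr B-\tfrac12\rho^2\tr B^2+O(n\rho^3).
\]
Lemma~5 gives $\tr B=o(\sqrt N)$, so the first term tends to zero.

The functions $n^{-1}\ln\det(1+zB)$ are analytic and locally bounded on $|z|<1$. By Eq.~\eqref{crude}, they converge to $\ln\frac12(1+\sqrt{1-z^2})$ for $0<z<1$. By Vitali's theorem their Taylor coefficients converge, so $\tr B^2/n\to\frac12$. Thus $\ln\cF\to-e^{-x}$. \hfill$\square$

\subsection{Weak non-Hermiticity}

Equation~\eqref{heis} follows from Eq.~\eqref{DSFF}, since at fixed $u$ the Bessel sum and $\mathcal E$ are $o(N)$. Each $w_m$ is positive and real analytic in $u>0$. The function $R$ is analytic on $(0,1)$, and $R(v)\sim\frac{8\sqrt2}{3\pi}(1-v)^{3/2}$ as $v\uparrow1$. This proves Corollary~2(b).

In part (a) we have $u\to0$ and $\beta=\kappa u+O(u^3)$. Both $N\nu^{-3/2}$ and $\sqrt\nu\,\Lambda^3$ are $o(\nu)$. Put $m=\sqrt{1-\xi^2}/u$. Since $n=\frac\nu{2\pi}\int_0^1m\,d\xi$, Eq.~\eqref{goal} becomes
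\[
\ln(2^n\cF)=\frac\nu{2\pi}\int_0^1\ln(2^mD_m)\,d\xi+o(\nu),
\]
with $\ln D_m$ interpolated linearly between the integers.

By Eq.~\eqref{Dm}, $2^mD_m\asymp m+1$ for $m\le1+1/u$. For each $\xi<1$,
\[
u\,2^mD_m\to\frac{\sinh\big(\kappa\sqrt{1-\xi^2}\big)}{\kappa}.
\]
Dominated convergence, with a bound $C+|\ln\sqrt{1-\xi^2}|$ on the logarithm of the left side, gives Eq.~\eqref{weak}. \hfill$\square$

\end{document}
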